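# On two games with linear functionals and their applications to uniform convexity

Claude

*Autonomous unpublished manuscript*

## 1. Preliminaries.

Nikaidô [1] twice reaches a conclusion about the norm by using functionals one at a time. He calls a point $a$ quasi-weakly adherent to a set $A$ if each single functional takes on $A$ values arbitrarily near its value at $a$, and this already puts $a$ in the closed convex hull of $A$. And in his game on a uniformly convex space, one strategy of the maximizing player confines all nearly best replies to a set of small diameter. We ask how much is gained if $k$ functionals may be used at once. We shall show that no exponent is improved, however large $k$ may be, as long as $k$ is fixed before the play.

More precisely, let $n$ steps be taken in an infinite-dimensional Banach space $E$, each in the common kernel of $k$ functionals named by an opponent. Up to an arbitrarily small error, steps of norm at most one can always reach the distance $n^{1/p(E)}$ (Theorem 1), and steps of norm at least one can always stay within the distance $n^{1/q(E)}$ (Theorem 2). Here $p(E)$ and $q(E)$ are the limiting exponents of uniformly smooth and uniformly convex renormings. An opponent with one functional already enforces these exponents.

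This is a counterpart, for martingale type and cotype, of the theorem of Maurey and Pisier [2]. We deduce that, for super-reflexive $E$, the limiting exponents of *asymptotic* smoothness and convexity of an ultrapower are again $p(E)$ and $q(E)$ (Theorem 3). We also obtain uniformly convex norms when the nearly best replies are only known to lie near a subspace of bounded dimension (Theorem 4).

Throughout, $E$ is a real infinite-dimensional Banach space, and $S$, $S^*$ are the closed unit balls of $E$, $E^*$. Subspaces are closed. We write $E_U$ for the ultrapower along a fixed free ultrafilter $U$ on the positive integers. The space $E$ is super-reflexive if $E_U$ is reflexive.

A norm is called *$r$-smooth* ($1\le r\le2$), respectively *$r$-convex* ($2\le r<\infty$), if for a positive constant $C$, respectively $c$,

$$\|x+y\|+\|x-y\|\le 2+C\|y\|^r\qquad(\|x\|=1),$$

$$\|(x+y)/2\|\le 1-c\|x-y\|^r\qquad(\|x\|,\|y\|\le1).$$

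Let $p(E)$ be the supremum of the $r$ for which $E$ has an equivalent $r$-smooth norm. Let $q(E)$ be the infimum of the $r$ for which it has an equivalent $r$-convex norm, or $\infty$ if there is none. By Pisier's theorem [3], these are the limiting exponents of martingale type and cotype.

We shall use four known facts.

(A) $1/p(E)+1/q(E^*)=1=1/p(E^*)+1/q(E)$. This follows from Lindenstrauss's duality formula [4] and the reflexivity of uniformly convex spaces.

(B) For every $d$ and $\eta>0$, some $d$-dimensional subspace of $E$ carries a Euclidean norm with $\|x\|\le|x|\le(1+\eta)\|x\|$ (Dvoretzky [5]).

(C) If $E$ is not super-reflexive, then for every $L$ there are $e_1,\dots,e_L\in S$ and $h_1,\dots,h_L\in S^*$ with $h_a(e_b)=1/2$ for $a\le b$ and $h_a(e_b)=0$ for $a>b$ (James [6]).

(D) If $E$ is super-reflexive, so is $E^*$, and $(E_U)^*=(E^*)_U$ canonically (see [7]).

## 2. Two games.

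A play has $n$ rounds. In round $j$, player 1 names $k$ bounded linear functionals, or equivalently a subspace $F_j$ of codimension at most $k$. Player 2 then chooses $x_j\in F_j$. Both know all previous moves. Put $s_0=0$ and $s_j=x_1+\dots+x_j$.

(I) In the *upper game*, $\|x_j\|\le1$ is required, and player 1 minimizes the pay-off $\|s_n\|$. Let $u_k(n)$ be the infimum of the upper bounds he can ensure.

(II) In the *lower game*, $\|x_j\|\ge1$ is required, and player 1 maximizes the pay-off $\max_j\|s_j\|$. Let $v_k(n)$ be the supremum of the lower bounds he can ensure.

Games of finite length with full information are determined. Thus player 2 can approach these values from the other side. The values are nondecreasing in $n$ and equal $1$ for $n=1$. An equivalent norm changes them only by a factor bounded above and below independently of $k$ and $n$.

We write $u_k(n;E)$ and $v_k(n;E)$ when the space must be shown. The letter $k$ always denotes a positive integer. The symbols $u_\infty$, $v_\infty$ refer to the games in which each $F_j$ may have any finite codimension.

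LEMMA 1. *We have $v_k(n)\le\sqrt n\le u_k(n)$, and*

$$u_{mk}(n^m)\le u_k(n)^m,\qquad v_{mk}(n^m)\ge v_k(n)^m\qquad(m\ge1).\tag{1}$$

PROOF. Player 2 can stay in a subspace of dimension $k+2$ given by (B), and take $x_j\in F_j$ orthogonal to $s_{j-1}$. He takes $|x_j|=1$ in the upper game and $|x_j|=1+\eta$ in the lower. This gives the first assertion.

For (1) it suffices to prove

$$u_{k+l}(nn')\le u_k(n)u_l(n'),\qquad v_{k+l}(nn')\ge v_k(n)v_l(n').$$

Let $u>u_k(n)$. Player 1 divides the play into $n'$ blocks of $n$ rounds, and uses $k$ functionals to make the sum of each block have norm at most $u$. He treats the block sums, divided by $u$, as the moves of a play of $n'$ rounds. His strategy for that play supplies the other $l$ functionals, which are held fixed during each block. This proves the first inequality.

For the second, take $0<v<v_k(n)$ and proceed in the same way, ending each block as soon as its sum has norm at least $v$. Player 1 can force this within $n$ rounds. ∎

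A norm is *asymptotically $r$-smooth* ($1\le r<\infty$) if there is $C>0$ such that, for each unit vector $x$ and $0<t\le1$, some subspace $F$ of finite codimension satisfies

$$\|x+y\|\le1+Ct^r\qquad(y\in F,\ \|y\|\le t).\tag{2}$$

It is *asymptotically $r$-convex* if, for some $c>0$, the same holds with (2) replaced by

$$\|x+y\|\ge1+ct^r\qquad(y\in F,\ \|y\|\ge t).\tag{3}$$

These are the usual asymptotic uniform smoothness and convexity of power type $r$; see [8].

An $r$-smooth norm satisfies (2), and an $r$-convex norm satisfies (3), with $F=\ker h$, where $h\in S^*$ and $h(x)=1$. The first assertion follows from $\|x-y\|\ge1$. For the second, put $\lambda=\|x+y\|\ge1$ and apply $h$ to the midpoint of $x/\lambda$ and $(x+y)/\lambda$. We get $1/\lambda\le1-c(t/\lambda)^r$, whence $\lambda\ge1+\min(1,2^{1-r}c)\,t^r$.

LEMMA 2. *If $E$ has an equivalent asymptotically $r$-smooth norm, then $u_\infty(n)\le C'n^{1/r}$. If it has an equivalent asymptotically $r$-convex norm, then $v_\infty(n)\ge c'n^{1/r}$. For $r$-smooth and $r$-convex norms the same estimates hold for $u_1$ and $v_1$. The constants $C',c'>0$ do not depend on $n$.*

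PROOF. We work in the equivalent norm. When $\|s_j\|\ge1$, player 1 names the subspace belonging to $x=s_j/\|s_j\|$ and $t=1/\|s_j\|$.

Under (2), the increment $\|s_{j+1}\|^r-\|s_j\|^r$ is then bounded above by a constant. It is at most $2^r$ when $\|s_j\|<1$. Under (3), we have $\|s_1\|\ge1$, and each subsequent increment is at least $c$. ∎

## 3. The upper game and uniform smoothness.

THEOREM 1. *For all positive integers $k$ and $n$,*

$$u_k(n)\ge n^{1/p(E)}.$$

*For every $1\le r<p(E)$ there is $C$ such that $u_k(n)\le u_1(n)\le Cn^{1/r}$.*

The second assertion is contained in Lemma 2. For the first, we must turn a good strategy of player 1 into a martingale inequality. The difficulty is that a martingale may move entirely in the finitely many directions which the strategy disregards, and that these directions depend on the position. We shall show that, in the dual space, they need to be changed only a bounded number of times on average. Between changes they can be handled by orthogonality.

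A *dyadic martingale* is a finite sequence $M_0,\dots,M_n$ with $M_0$ constant and $M_i=M_{i-1}+\omega_id_i$. Here the $\omega_i$ are independent symmetric signs, and $d_i$ is a vector-valued function of $\omega_1,\dots,\omega_{i-1}$. Put

$$T(\eta)=\sup\ \mathbb E\,\#\{i:\|d_i\|>\eta\},$$

the supremum being over all subspaces $F\subset E$ of finite codimension and all dyadic martingales in the unit ball of $F^*$. Clearly $T(\eta)=0$ for $\eta\ge1$.

LEMMA 3. *If $u_k(N)<N\varepsilon$, then, with $L=16\cdot5^{kN}$,*

$$T(\eta)\le(N+2)\Big(1+\frac L{\eta^2}+T\Big(\frac{\eta}{30\varepsilon}\Big)\Big)\qquad(\eta>0).\tag{4}$$

What matters here is that $k$ enters only through $L$.

PROOF. Let $V_j(y)$ be the value of the upper game with $j$ rounds, $k$ functionals and pay-off $\|y+s_j\|$. Thus

$$V_0(y)=\|y\|,\qquad V_{j+1}(y)=\inf_{\operatorname{codim}H\le k}\ \sup_{z\in H\cap S}V_j(y+z).$$

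We have $V_j\le V_{j+1}$ and $V_N(y)\le\|y\|+u_k(N)$. Hence $W=(V_0+\dots+V_{N-1})/N$ satisfies

$$\|y\|\le W(y)\le\|y\|+N\varepsilon.\tag{5}$$

Given $y$, choose for each $j<N$ a subspace attaining the above infimum to within $\varepsilon-u_k(N)/N$. Their intersection $H_y$ has codimension at most $kN$. Summing over $j$, we obtain

$$W(y+z)\le W(y)+\frac{V_N(y)-V_0(y)}N+\varepsilon-\frac{u_k(N)}N\le W(y)+\varepsilon\qquad(z\in H_y\cap S).\tag{6}$$

Now fix $F$, and put $F_y=F\cap H_y$. For $f$ in the unit ball of $F^*$ and $y\in F$, define

$$\varphi(f)=\sup_{w\in F}\,[f(w)-W(w)],\qquad D_y(f)=\varphi(f)-f(y)+W(y).$$

By (5), $-N\varepsilon\le\varphi\le0$. Also $D_y(f)\ge0$ and $\inf_yD_y(f)=0$. Taking $w=y+z$ with $z\in F_y\cap S$ and using (6), we find

$$\|f|_{F_y}\|\le\varepsilon+D_y(f).\tag{7}$$

Next we provide for the directions which (7) does not control. The annihilator $G_y\subset F^*$ of $F_y$ has dimension at most $kN$, and $\operatorname{dist}(f,G_y)=\|f|_{F_y}\|$. Take a $1/2$-net of at most $5^{kN}$ points in its unit sphere, and norming functionals $\Phi_l\in F^{**}$ of norm one for these points. Then $\|g\|\le2\max_l|\Phi_l(g)|$ on $G_y$. Put

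$$|f|_y=2\Big(\sum_l\Phi_l(f)^2\Big)^{1/2}.$$

Comparing $f$ with a nearest point of $G_y$, we see that this Hilbertian seminorm satisfies

$$\|f\|\le|f|_y+3\|f|_{F_y}\|,\qquad |f|_y^2\le4\cdot5^{kN}\|f\|^2\qquad(f\in F^*).\tag{8}$$

Let $M_0,\dots,M_n$ be a dyadic martingale in the unit ball of $F^*$. We divide it into stages by stopping times $\tau_j$, starting with $\tau_0=0$. If $\tau_j<n$, stage $j$ begins. We choose $y_j\in F$, depending only on the signs up to time $\tau_j$, with $D_{y_j}(M_{\tau_j})\le\varepsilon$. Let $\tau_{j+1}$ be the first $i>\tau_j$ for which

$$\max\{D_{y_j}(M_{i-1}+d_i),\,D_{y_j}(M_{i-1}-d_i)\}>4\varepsilon.\tag{9}$$

We then say that the stage is *interrupted* at $i$. If there is no such $i$, or if $\tau_j=n$, put $\tau_{j+1}=n$. Let $J$ be the number of stages that begin. At least $J-1$ of them are interrupted.

The event that stage $j$ is interrupted at $i$ is decided by $\omega_1,\dots,\omega_{i-1}$, and so is $y_j$ on this event. Given these signs, (9) shows that $D_{y_j}(M_i)$ has mean greater than $2\varepsilon$. Moreover, $(M_{\tau_{j+1}}-M_{\tau_j})(y_j)$ has mean zero, given the signs up to time $\tau_j<n$. Since $D_{y_j}\ge0$, it follows that

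$$\mathbb E[\varphi(M_{\tau_{j+1}})-\varphi(M_{\tau_j})]\ge2\varepsilon\,\mathbb P(\text{stage }j\text{ is interrupted})-\varepsilon\,\mathbb P(\tau_j<n).$$

Summation gives $N\varepsilon\ge2\varepsilon(\mathbb EJ-1)-\varepsilon\mathbb EJ$, that is,

$$\mathbb EJ\le N+2.\tag{10}$$

Finally, condition on the signs up to time $\tau_j<n$, and write $y=y_j$. Start the martingale at $M_{\tau_j}$, and replace $d_i$ by zero from the interrupting step onward. Since the interruption is known one step in advance, the result is again a dyadic martingale. All its values satisfy $D_y\le4\varepsilon$. By (7), their restrictions to $F_y$ have norm at most $5\varepsilon$.

By (8), a step of this martingale with $\|d_i\|>\eta$ satisfies

$$|d_i|_y>\eta/2\qquad\text{or}\qquad\|d_i|_{F_y}\|>\eta/6.$$

Orthogonality gives $\sum\mathbb E|d_i|_y^2\le4\cdot5^{kN}$, so the expected number of steps of the first kind is at most $L/\eta^2$. Restricting to $F_y$ and dividing by $5\varepsilon$, we see that the expected number of the second kind is at most $T(\eta/(30\varepsilon))$. We add one for the interrupting step and sum over the stages. By (10), this yields (4). ∎

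PROOF OF THEOREM 1. Suppose that $u_k(n)<n^{1/p(E)}$. Then $n\ge2$, and $u_k(n)<n^\alpha$ for some $\alpha<1/p(E)$. By Lemma 1, $1/2<\alpha<1$. Fix

$$\sigma>r>\frac1{1-\alpha}>2.$$

Put $N=n^m$ and $\varepsilon=N^{\alpha-1}$. By (1), $u_{mk}(N)<N\varepsilon$. Fix $m$ so large that $\theta=(N+2)(30\varepsilon)^r<1$. Lemma 3, with $mk$ in place of $k$, then gives

$$T(\eta)\le C\eta^{-r},\qquad C=\frac{(N+2)(1+L)}{1-\theta}.\tag{11}$$

Indeed, (11) holds for $\eta\ge1$. If $\eta<1$ and it holds at $\eta/(30\varepsilon)$, then (4) gives

$$T(\eta)\le[(N+2)(1+L)+\theta C]\,\eta^{-r}=C\eta^{-r}.$$

Since $30\varepsilon<1$, induction covers all $\eta>0$.

Integrating (11) against $\sigma\eta^{\sigma-1}d\eta$ on $(0,1)$, we find that $\sum\mathbb E\|d_i\|^\sigma$ is bounded uniformly over the dyadic martingales in $S^*$. We pass to a norm by the method of [3].

Let $b(f)$ be the supremum of this sum over the martingales in $S^*$ starting at $f$. The function $b$ is bounded and even. Joining two martingales by an initial step shows that

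$$b(f)\ge\|g\|^\sigma+\tfrac12[b(f+g)+b(f-g)]\qquad(f\pm g\in S^*).\tag{12}$$

Being bounded and midpoint concave on $S^*$, the function $b$ is concave and Lipschitz on $\frac12S^*$. Its maximum is at $0$. Put $\psi(f)=b(0)-b(f)+\|f\|$, and let $\Lambda\ge1$ be a Lipschitz constant for $\psi$ on $\frac12S^*$. The set

$$B=\{f\in\tfrac12S^*:\psi(f)\le\tfrac12\}$$

is the unit ball of an equivalent norm on $E^*$.

Let $f\pm g\in B$ and $a=\|g\|^\sigma$. By (12), $\|f\|\le\psi(f)\le\frac12-a$, and hence $(1+a/\Lambda)f\in B$. The new norm of $f$ is therefore at most $1-a/(2\Lambda)$, so the new norm is $\sigma$-convex.

Thus $q(E^*)\le1/(1-\alpha)$. By (A), $1/p(E)\le\alpha$, contrary to the choice of $\alpha$. ∎

## 4. The lower game and uniform convexity.

THEOREM 2. *For all positive integers $k$ and $n$,*

$$v_k(n)\le n^{1/q(E)}.$$

*For every finite $r>q(E)$ there is $c>0$ such that $v_k(n)\ge v_1(n)\ge cn^{1/r}$.*

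Again only the first assertion needs proof. We prepare three lemmas.

LEMMA 4. *If $E$ is not super-reflexive, then $v_k(n)=1$ for all $k$ and $n$.*

PROOF. Put $l=k+2$ and $L=2^nl$. Take $e_a,h_a$ from (C), and put $h_{L+1}=0$. Player 2 keeps a probability vector $\mu$ on $\{1,\dots,L\}$, initially uniform. Each round will at most double its entries, so that before every round they are at most $1/(2l)$.

He can therefore divide $\{1,\dots,L\}$ into consecutive intervals $I_1,\dots,I_l$, each of mass at least $1/(2l)$. Given $F_j$, the requirements

$$\sum_it_i\mu(I_i)=0,\qquad z=\sum_it_i\sum_{a\in I_i}\mu_ae_a\in F_j$$

impose at most $k+1$ linear conditions on $t_1,\dots,t_l$. Choose a solution with $\max|t_i|=1$. If $|t_i|=1$ and $I_i=\{a,\dots,b\}$, then

$$2\|z\|\ge|(h_a-h_{b+1})(z)|=\mu(I_i)/2\ge1/(4l).$$

Player 2 plays $8lz$, and multiplies $\mu$ by $1+t_i$ on each $I_i$. The result is again a probability vector, and $\sum\mu_ae_a$ has changed by $z$.

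Every partial sum is thus $8l$ times a difference of two points of $S$. Hence $v_k(n)\le16(k+2)$ for all $k,n$. By (1), $v_k(n)^m\le16(mk+2)$ for every $m$, which proves the lemma. ∎

LEMMA 5. *If $E$ is super-reflexive, then*

$$u_\infty(n;E_U)=\inf_ku_k(n;E),\qquad v_\infty(n;E_U)=\sup_kv_k(n;E).$$

PROOF. Each player can imitate strategies in $E$ by conducting one play in each coordinate $i$. The pay-off in $E_U$ will be the limit along $U$ of the pay-offs in the coordinates.

Suppose that player 1 has a strategy in $E$ with $k$ functionals, which in the current round prescribes $F^{(i)}$ in coordinate $i$. He names the ultraproduct of the $F^{(i)}$. This is the kernel of the natural map of $E_U$ into the ultraproduct of the $E/F^{(i)}$, so it has codimension at most $k$. The reply $x$ has a representative with $x^{(i)}\in F^{(i)}$ and, after normalization, $\|x^{(i)}\|=\|x\|$ for all $i$. He continues the coordinate plays with these moves. This proves $\le$ in the first formula and $\ge$ in the second.

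For the converse, denote the right-hand sides by $u$ and $v$. In coordinate $i$, player 2 fixes a strategy against $i$ functionals. It is to ensure a pay-off greater than $u-1/i$ in the upper game, or less than $v+1/i$ in the lower game.

When $m$ functionals on $E_U$ are named, he represents them by bounded sequences in $E^*$, using (D). In each coordinate $i\ge m$ he answers their $i$-th terms. In the other coordinates he answers the zero functional. The answers form a bounded sequence; in the lower game this follows from $v\le\sqrt n$. Its class is a legal move in $E_U$. The resulting pay-off is at least $u$, respectively at most $v$. ∎

The next lemma is a form of the known duality between the Szlenk index and asymptotic smoothness [9], [10]. We include a proof, which needs no separability.

LEMMA 6. *Let $X$ be an infinite-dimensional reflexive space with $v_\infty(n;X)\ge cn^\beta$ for all $n$, where $c>0$ and $0<\beta<1$. Then for each $r>1/\beta$ there is $C$ with $u_\infty(n;X^*)\le Cn^{1-1/r}$ for all $n$.*

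PROOF. Let $0<\varepsilon\le1$, and let $A_0$ be the unit ball of $X$. Let $A_{i+1}$ consist of the points of $A_i$ all of whose weak neighbourhoods meet $A_i$ in a set of diameter greater than $\varepsilon$. These sets are weakly closed.

Suppose that $a_0\in A_n$, where $n\ge1$. In round $j$, player 2 can choose $a_j\in A_{n-j}$ and $z_j\in F_j$ with

$$\|a_j-a_{j-1}\|>\varepsilon/2,\qquad\|a_j-a_{j-1}-z_j\|<\varepsilon/(4n),$$

because the distance to $F_j$ is weakly continuous. He plays $4z_j/\varepsilon$, and all partial sums have norm at most $9/\varepsilon$. Thus $cn^\beta\le9/\varepsilon$, and so

$$\rho_\varepsilon(x)=\max\{i:x\in A_i\}\le\Big(\frac9{c\varepsilon}\Big)^{1/\beta}\qquad(x\in A_0).$$

By construction, all $x'\in A_0$ in a suitable weak neighbourhood of $x$ satisfy $\rho_\varepsilon(x')\le\rho_\varepsilon(x)$, with strict inequality if $\|x'-x\|>\varepsilon$.

The series $R=\sum_{j\ge0}2^{-jr}\rho_{2^{-j}}$ converges uniformly, and $0\le R\le R_0$ for some constant $R_0$. If a net $x_\nu$ in $A_0$ tends weakly to $x$, and $\|x_\nu-x\|\to a$, then

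$$\limsup R(x_\nu)\le R(x)-(a/2)^r.\tag{13}$$

Indeed, no term increases in the limit. If $a>0$, the term with $a/2\le2^{-j}<a$ decreases by at least $2^{-jr}$.

Given $n$, put $\delta=n^{-1/r}$, $\lambda=2^r\delta^{1-r}$, and

$$Z(f)=\sup_{x\in A_0}[f(x)+\lambda R(x)]\qquad(f\in X^*).$$

We claim that for every $f$ there is a subspace $H\subset X^*$ of finite codimension such that

$$Z(f+g)\le Z(f)+2\delta\qquad(g\in H,\ \|g\|\le1).\tag{14}$$

Otherwise choose, for every $H$, a functional $g_H\in H$ of norm at most one and a point $x_H\in A_0$ with

$$(f+g_H)(x_H)+\lambda R(x_H)>Z(f)+2\delta.$$

Order the $H$ by reverse inclusion. Along a subnet, $x_H\to x$ weakly and $\|x_H-x\|\to a$. Eventually $g_H(x)=0$, so that $g_H(x_H)\le\|x_H-x\|$. By (13),

$$Z(f)+2\delta\le f(x)+\lambda R(x)+a-\delta(a/\delta)^r\le Z(f)+\delta,$$

which is impossible.

Using (14) in every round, player 1 ensures

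$$\|s_n\|\le Z(s_n)\le\lambda R_0+2n\delta=(2^rR_0+2)\,n^{1-1/r}.\qquad∎$$

PROOF OF THEOREM 2. By Lemma 4 we may suppose $E$ super-reflexive. Let $n_0\ge2$ and write $v_k(n_0;E)=n_0^\beta$. We must show that $\beta\le1/q(E)$, and by Lemma 1 we may assume $0<\beta\le1/2$.

Lemma 5 and (1) give $v_\infty(n_0^m;E_U)\ge n_0^{m\beta}$. By monotonicity, $v_\infty(n;E_U)\ge(n/n_0)^\beta$ for all $n$. Let $r>1/\beta$. Apply Theorem 1 and Lemma 5 to $E^*$, and Lemma 6 to $E_U$. In view of (D),

$$n^{1/p(E^*)}\le u_\infty(n;(E^*)_U)\le Cn^{1-1/r}\qquad(n\ge1).$$

By (A), $1/r\le1/q(E)$. Letting $r$ decrease to $1/\beta$ completes the proof. ∎

Theorem 2 can be read in terms of adherence. Let $0<\varepsilon<n^{-1/q(E)}$, and let $k$ be arbitrary. Then there are sets $A_0=\{0\},A_1,\dots,A_n$ in $S$ such that, for every $a\in A_{j-1}$ and any $k$ functionals, some $x\in A_j$ with $\|x-a\|\ge\varepsilon$ agrees with $a$ on all of them. One takes for $A_j$ the points $\varepsilon s_j$ reached under a suitable strategy of player 2. On the other hand, for finite $r>q(E)$, any such chain has length $O(\varepsilon^{-r})$, even when $k=1$.

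## 5. Asymptotic moduli of ultrapowers.

THEOREM 3. *Let $E$ be super-reflexive. Then $p(E)$ is the supremum of the $r$ for which $E_U$ has an equivalent asymptotically $r$-smooth norm. Likewise, $q(E)$ is the infimum of the $r$ for which $E_U$ has an equivalent asymptotically $r$-convex norm.*

The norms on $E_U$ are not required to come from norms on $E$.

PROOF. By Theorems 1 and 2 and Lemma 5,

$$u_\infty(n;E_U)\ge n^{1/p(E)},\qquad v_\infty(n;E_U)\le n^{1/q(E)}.$$

By Lemma 2, an equivalent asymptotically $r$-smooth norm on $E_U$ forces $r\le p(E)$, and an asymptotically $r$-convex one forces $r\ge q(E)$.

Conversely, an $r$-smooth or $r$-convex norm on $E$ induces a norm of the same kind on $E_U$. We saw in §2 that this satisfies (2) or (3), respectively. ∎

In particular, if $E$ is super-reflexive and $E_U$ is asymptotically $r$-convex, then $E$ has an equivalent $\sigma$-convex norm for every $\sigma>r$. One cannot in general take $\sigma=r$, and the same is true for smoothness.

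To see this, let $E$ be the $\ell_2$-sum of the spaces $\ell_{r_i}^{m_i}$, where $r_i=2+(-1)^i/(i+1)$ and $m_i^{|1/r_i-1/2|}\to\infty$. The unit vectors of the summands show that $E$ has neither Rademacher type 2 nor cotype 2. Hence it has neither an equivalent $2$-smooth norm nor an equivalent $2$-convex norm [3].

Since $E$ is reflexive, $E_U=E\oplus H$, where $H$ consists of the classes of sequences tending weakly to zero along $U$. An element of $H$ has representatives vanishing on any prescribed finite set of summands. Consequently $E\oplus H$ is an $\ell_2$-sum. For the same reason, Clarkson's inequality [11] in $\ell_r$,

$$\|x+y\|^2+\|x-y\|^2\le2^{1+|1-2/r|}(\|x\|^2+\|y\|^2),$$

passes to $H$ with the constant $2$. Thus $H$ is a Hilbert space, and $E_U$ is an $\ell_2$-sum of finite-dimensional spaces. Such a sum is reflexive. It satisfies (2) and (3) with $r=2$, as one sees by approximating $x$ with a finitely supported vector and letting $y$ vanish on its support.

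## 6. Nearly best replies.

We return to the last section of [1]. There the nearly best replies to a functional $h$ lie in a slice of $S$, whose diameter is small by uniform convexity. Suppose instead that the slices are only known to lie near subspaces of dimension $k$. This is so, for instance, if each is covered by $k$ small balls. Information at one scale then bounds $q(E)$, and the bound does not involve $k$.

THEOREM 4. *Let $0<\gamma\le\varepsilon<1/6$. Suppose that there is an integer $k$ such that, for every $h\in E^*$ of norm one, the slice*

$$\{x\in S:h(x)\ge1-\gamma\}$$

*lies within distance $\varepsilon$ of a subspace $G_h$ of dimension at most $k$. Then*

$$q(E)\le\frac{\log(2/\gamma)}{\log(1/(6\varepsilon))}.$$

PROOF. Fix $h$, and choose $x_0\in S$ with $h(x_0)\ge1-\gamma/2$. We first show that

$$\operatorname{dist}(x,G_h)\le\varepsilon+\frac{4\varepsilon}\gamma(1-h(x))\qquad(x\in S).\tag{15}$$

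This is clear on the slice. For $x$ outside it, put $\lambda=\gamma/(2-2h(x))<1$. Both $x_0$ and $(1-\lambda)x_0+\lambda x$ lie in the slice. Hence $\lambda\operatorname{dist}(x,G_h)\le2\varepsilon$, and (15) follows.

If $t\ge4\varepsilon/\gamma$ and $g\in S^*$ vanishes on $G_h$, then (15) gives $(th+g)(x)\le t+\varepsilon$ on $S$. So in the upper game on $E^*$, player 1 can limit the increase of the norm to $\varepsilon$ whenever the current sum has norm at least $4\varepsilon/\gamma$. It follows that

$$u_k(n;E^*)\le4\varepsilon/\gamma+1+n\varepsilon.$$

Take $n=\lceil1/\gamma\rceil\le2/\gamma$. The right side is then at most $6n\varepsilon$. By Theorem 1 and (A), $n^{1-1/q(E)}\le6n\varepsilon$. Thus $n^{1/q(E)}\ge1/(6\varepsilon)$, which proves the theorem. ∎

In particular, let $r\ge2$ and $c>0$, and suppose that the hypothesis holds with $\gamma=c\varepsilon^r$ for arbitrarily small $\varepsilon$. Then $E$ has an equivalent $\sigma$-convex norm for every $\sigma>r$, however fast $k$ grows as $\varepsilon\to0$.

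## Notes and References

It is essential in Theorems 1 and 2 that $k$ be fixed before the play. In the $\ell_2$-sum of the spaces $\ell_\infty^m$, Lemma 2 gives $u_\infty(n)\le C\sqrt n$ and $v_\infty(n)\ge c\sqrt n$. Yet $u_k(n)=n$ and $v_k(n)=1$ for every finite $k$.

The closest quantitative result known to us is that of Maurey and Pisier [2]. If $p_0$ and $q_0$ are the limiting exponents of *Rademacher* type and cotype, then $\ell_{p_0}$ and $\ell_{q_0}$ are finitely representable in $E$. By using $k+1$ fresh coordinates in each round, player 2 obtains $u_k(n)\ge n^{1/p_0}$ and $v_k(n)\le n^{1/q_0}$. This yields Theorems 1 and 2 when the Rademacher and martingale exponents agree. In general one has only $p(E)\le p_0$ and $q(E)\ge q_0$, and the inequalities can be strict even in super-reflexive spaces [12], [13]. Copies of $\ell_r^n$ then cannot give our bounds. We know of no earlier proof of Theorems 1–4 in this generality.

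There are also qualitative precedents. Sullivan [14] proved that $k$-uniformly rotund spaces are super-reflexive. Ostrovskii and Randrianantoanina [15] embedded diamond graphs in every non-super-reflexive space with distortion independent of their branching, and Lemma 4 is in the same spirit. Raja [16] studied finite slicing in super-reflexive spaces.

Games with subspaces of unrestricted finite codimension come from Maurey, Milman and Tomczak-Jaegermann [17]. The inequalities (1) are modelled on Lancien's submultiplicativity of the Szlenk index [18]. The averaging of value functions in Lemma 3 is borrowed from [10], and sums like the example in §5 go back to Johnson [19]. The main new step is the recursion (4), in which the number of functionals does not affect the exponent.

[1] H. Nikaidô, On a minimax theorem and its applications to functional analysis, J. Math. Soc. Japan, 5 (1953).

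[2] B. Maurey and G. Pisier, Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach, Studia Math., 58 (1976).

[3] G. Pisier, Martingales with values in uniformly convex spaces, Israel J. Math., 20 (1975).

[4] J. Lindenstrauss, On the modulus of smoothness and divergent series in Banach spaces, Michigan Math. J., 10 (1963).

[5] A. Dvoretzky, Some results on convex bodies and Banach spaces, Proc. Internat. Sympos. Linear Spaces, Jerusalem (1961).

[6] R. C. James, Some self-dual properties of normed linear spaces, Annals of Mathematics Studies, 69 (1972).

[7] S. Heinrich, Ultraproducts in Banach space theory, J. Reine Angew. Math., 313 (1980).

[8] F. P. Baudier and G. Lancien, Asymptotic and nonlinear geometries of Banach spaces and their interactions, arXiv:2512.00817 (2025).

[9] H. Knaust, E. Odell and Th. Schlumprecht, On asymptotic structure, the Szlenk index and UKK properties in Banach spaces, Positivity, 3 (1999).

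[10] G. Godefroy, N. J. Kalton and G. Lancien, Szlenk indices and uniform homeomorphisms, Trans. Amer. Math. Soc., 353 (2001).

[11] J. A. Clarkson, The von Neumann–Jordan constant for the Lebesgue spaces, Ann. of Math., 38 (1937).

[12] G. Pisier, Un exemple concernant la super-réflexivité, Séminaire Maurey–Schwartz (1974–75).

[13] G. Pisier and Q. Xu, Random series in the real interpolation spaces between the spaces $v_p$, Lecture Notes in Math., 1267 (1987).

[14] F. Sullivan, A generalization of uniformly rotund Banach spaces, Canad. J. Math., 31 (1979).

[15] M. I. Ostrovskii and B. Randrianantoanina, A new approach to low-distortion embeddings of finite metric spaces into non-superreflexive Banach spaces, arXiv:1609.06618.

[16] M. Raja, Finite slicing in superreflexive Banach spaces, J. Funct. Anal., 268 (2015).

[17] B. Maurey, V. D. Milman and N. Tomczak-Jaegermann, Asymptotic infinite-dimensional theory of Banach spaces, Oper. Theory Adv. Appl., 77 (1995).

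[18] G. Lancien, On uniformly convex and uniformly Kadec–Klee renormings, Serdica Math. J., 21 (1995).

[19] W. B. Johnson, Banach spaces all of whose subspaces have the approximation property, in "Special Topics of Applied Mathematics", North-Holland (1980).
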